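\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{span}

\title{AdaBoost Overfits Without Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaBoost is consistent if it is stopped early, and the known reason for stopping it is that it eventually fits noise in the labels. This leaves open whether it needs to be stopped when the labels are deterministic. We show that it does. For decision trees of any fixed depth, including decision stumps in $\R^3$, we give a single noiseless distribution on which the error of early-stopped AdaBoost tends to zero, while a longer run has error close to $1/2$ at every large sample size. The weak learner may minimize the weighted error exactly, and every voting classifier of near-maximal margin fails in the same way. For stumps we determine the exact threshold: $T_m\to\infty$ rounds on $m$ samples guarantee consistency on noiseless data if and only if $T_m=O(m^2)$. For halfspaces, an almost exact weak learner can push the error close to $1$.
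\end{abstract}

\section{Introduction}
AdaBoost \citep{FS97} builds a classifier in rounds. In each round it asks a \emph{weak learner} for a hypothesis that does well on a reweighted copy of the training set, and adds that hypothesis to a weighted vote. Its test error often keeps falling after the training set has been fitted, which is commonly explained by the growth of the \emph{margins} of the vote \citep{SFBL98}.

The most basic guarantee for a learning algorithm is \emph{consistency}: on any fixed distribution, the error should approach the best possible error as the number of samples $m$ grows. \citet{BT07} proved that AdaBoost is consistent when stopped after $m^a$ rounds, for any $0<a<1$. They assume that the hypothesis set has finite VC-dimension and that its span can approach the optimal exponential risk, in which case we call the problem \emph{well-specified}. They ask whether more rounds can be allowed, and observe that after about $m^2\ln m$ rounds AdaBoost may fit every training label.

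Fitting every label is a concern when some labels are wrong. In this paper, we consider the \emph{noiseless} case, where each label is a function of the input. There it is natural to fit the training set, and the nearest neighbor rule does so while being consistent for every noiseless distribution on $\R^d$ \citep{DGL96}. AdaBoost can also be run indefinitely if the weak learner has a fixed advantage over guessing, by the margin bounds. A well-specified problem need not offer a fixed advantage, however. Is AdaBoost without early stopping consistent on every well-specified noiseless problem? Is the voting classifier of maximum margin? To our knowledge, neither a proof nor a counterexample was known.

Our main result is that both answers are negative, for the most widely used hypothesis sets.

\begin{theorem}\label{thm:trees}
For every $q\ge1$ and $\eps>0$, there is a noiseless problem on $\R^{3q}$, well-specified for decision trees of depth $q$, and a constant $C$ such that the following holds for all large $m$. With probability at least $1-m^{-2}$ over $m$ samples, AdaBoost with a weak learner that returns a tree of minimum weighted error has
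\[
\err(f_T)\ \ge\ \tfrac12-\eps\qquad\text{for all } T\ge Cm^2\ln\ln m,
\]
where $f_T$ is its classifier after $T$ rounds.
\end{theorem}

The distribution does not depend on $m$, and ties may be broken arbitrarily. By the theorem of Bartlett and Traskin, the same run has error $o(1)$ after $\sqrt m$ rounds. So AdaBoost first learns the concept and then loses it.

The failure extends to margin maximization itself. On our samples, the best margin is at least $1/(3m)$, and \emph{every} voting classifier with margin above $m^{-4/3}$ has error at least $1/2-\eps$. This covers any algorithm that gets within a constant factor of the best margin, such as boosting by linear programming \citep{GS98}, or AdaBoost$^*_\nu$ with a small enough $\nu$ \citep{RW05}.

For stumps, the construction tells us exactly how long AdaBoost may run.

\begin{theorem}\label{thm:threshold}
Let $d\ge3$ and $T_m\to\infty$. AdaBoost with decision stumps, stopped after $T_m$ rounds, is consistent on all well-specified noiseless problems on $\R^d$ if and only if $T_m=O(m^2)$.
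\end{theorem}

Finally, we consider halfspaces, whose span is rich enough that every problem is well-specified. If the weak learner may be very slightly suboptimal, then the outcome can be worse than guessing.

\begin{theorem}\label{thm:halfspaces}
For every $\eps>0$, there is a noiseless problem on $\R^5$ and a randomized weak learner that always returns a halfspace whose edge is at least $1-1/m$ times the best edge, such that the following holds with probability $1-o(1)$. For all $T\ge48m^2\ln m$, the classifier $f_T$ has no training errors and $\err(f_T)\ge1-\eps$.
\end{theorem}

Our proofs build on the idea with which \citet{HLR23} showed that AdaBoost loses a logarithmic factor in sample complexity: hypotheses that have an advantage on the training set can carry a small \emph{negative} advantage on the unsampled points, and a hard part of the domain can keep AdaBoost from repairing the damage.

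We next fix notation and discuss related work. Section~\ref{sec:overview} explains the constructions informally. Section~\ref{sec:main} proves the three theorems from five lemmas, which are proved in Section~\ref{sec:lemmas}.

\subsection{Preliminaries and Notation}
A \emph{noiseless problem} consists of a distribution $\Dist$ on $\R^d$ and a measurable concept $c\colon\R^d\to\{-1,1\}$. The training set $S$ consists of i.i.d.\ points $x_1,\dots,x_m\sim\Dist$ with labels $c(x_i)$. For a real-valued $f$, we write
\[
\err(f)=\Pr_{x\sim\Dist}[\sign(f(x))\ne c(x)],\qquad R(f)=\frac1m\sum_{i=1}^m e^{-c(x_i)f(x_i)}.
\]
Our results do not depend on how the classifier treats $f(x)=0$. An algorithm is \emph{consistent} if its error tends to $0$ in probability as $m\to\infty$.

A hypothesis set $\Hyp$ is a set of $\{-1,1\}$-valued functions that is closed under negation. For $f\in\spn(\Hyp)$, let $\|f\|$ be the infimum of $\sum_h|a_h|$ over all finite representations $f=\sum_h a_hh$. A \emph{voting classifier} is a convex combination $f$ of hypotheses, and its \emph{margin} is $\min_i c(x_i)f(x_i)$. A noiseless problem is \emph{well-specified} if
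\[
\inf_{f\in\spn(\Hyp)}\E_{x\sim\Dist}\big[e^{-c(x)f(x)}\big]=0 .
\]
This is the denseness condition of \citet{BT07} when the Bayes error is zero.

We let $\Hyp_q$ be the set of decision trees of depth at most $q$, where each inner node tests whether one coordinate is at most some threshold. The elements of $\Hyp_1$ are the \emph{decision stumps}. The indicator that one coordinate lies in an interval $(a,b]$ is half the difference of two stumps, and a product of at most $q$ stumps belongs to $\Hyp_q$. Hence a product of at most $q$ such indicators lies in $\spn(\Hyp_q)$ and has norm at most $1$.

The \emph{edge} of $h$ under a distribution $D$ on $S$ is $\sum_iD(i)c(x_i)h(x_i)$. For $0<\kappa\le1$, a weak learner is \emph{$\kappa$-accurate} if its hypothesis always has at least $\kappa$ times the largest edge in $\Hyp$. The case $\kappa=1$ is exact minimization of the weighted error. We prove Theorems~\ref{thm:trees} and~\ref{thm:threshold} for every $\kappa$-accurate weak learner and every fixed $\kappa$.

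Algorithm~\ref{alg:ada} shows AdaBoost. If some $\gamma_t$ equals $1$, then $h_t$ is correct on all of $S$. In that case the algorithm halts and we set $f_T=h_t$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{training set $S$, weak learner $\W$, number of rounds $T$}
$f_0\gets0$\;
\For{$t=1,\dots,T$}{
$D_t(i)\gets e^{-c(x_i)f_{t-1}(x_i)}/(mR(f_{t-1}))$ for $i=1,\dots,m$\;
$h_t\gets\W(D_t,S)$, and let $\gamma_t$ be its edge under $D_t$\;
$\alpha_t\gets\frac12\ln\frac{1+\gamma_t}{1-\gamma_t}$\;
$f_t\gets f_{t-1}+\alpha_th_t$\;
}
\Return{$\sign(f_T)$}
\caption{AdaBoost}\label{alg:ada}
\end{algorithm}

\subsection*{Related Work}
Before \citet{BT07}, consistency was established for regularized forms of boosting \citep{LV04,ZY05}. \citet{Tel13} treats the logistic loss with $\kappa$-accurate weak learners. He analyzes the noiseless case separately, but also there stops after $m^a$ rounds with $a<1$. On the negative side, the warnings against boosting forever in \citet{Jia02} and the lower bound of \citet{LS10} concern noisy labels.

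For noiseless data, most work assumes a fixed edge $\gamma$. \citet{HLR23} proved a lower bound of $\Omega(v\ln(m\gamma^2/v)/(\gamma^2m))$ on the error of AdaBoost for VC-dimension $v$, and \citet{Hog26} proved a tight upper bound. Their construction draws on the margin lower bounds of \citet{GKLMN19}. In these lower bounds, the distribution and the hypothesis set change with $m$. Any one instance is learned as $m$ grows, so they do not bear on consistency. The same holds for analyses of maximum $\ell_1$-margin classifiers in which the dimension grows with $m$ \citep{LS22,SDY22}.

In experiments, \citet{Bre99} and \citet{GS98} found that increasing the minimum margin can increase the test error. Our results give an extreme form of this effect on a fixed distribution. \citet{AGHM23} and \citet{CLZ26} study how many points can be labeled arbitrarily with margin $\gamma$, which is $\Theta(1/\gamma)$ for stumps in fixed dimension. The ``if'' direction of Theorem~\ref{thm:threshold} reflects this scaling and uses only standard tools. The new part of that theorem is the ``only if'' direction.

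\section{Proof Overview}\label{sec:overview}
We begin by recalling the construction of \citet{HLR23}. It has a hypothesis $h_0$ that is correct everywhere except on a small block of the domain. It also has random hypotheses, from which a weak learner that knows $S$ selects those that are slightly right on $S$ and slightly wrong on a set of unsampled points. If the final vote gives $h_0$ a large weight, then the other hypotheses cannot correct the block. If it gives $h_0$ a small weight, then it errs on the unsampled points. In their setting, these errors have total mass $\tilde O(1/m)$. We want errors of constant mass, for all large $m$ at once.

Consider first stumps in $\R^3$, with points $(z,w)$ where $z\in\{1,2\}$ and $w\in\R^2$. Let $h_0$ be the stump that is $-1$ for $z=1$ and $+1$ for $z=2$. A $1-\eps$ fraction of the distribution is the \emph{bulk}. There $z$ is uniform, the label is $h_0$, and $w$ is uniform on $[0,1]^2$ and irrelevant. The rest is the \emph{tail}, where the label is $-h_0$. Every combination of stumps has the form $bh_0+g(w)$. If $b<0$, then for each $w$ at least one of the two values of $z$ is misclassified in the bulk. So it suffices to force a negative weight on $h_0$.

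There are two ways to fit the training set. One can take $b=-1$ and memorize the bulk samples through $w$, which costs norm $O(m)$. Or one can take $b\ge0$ and correct the tail through $w$. A fixed discrete tail contributes only $o(m)$ distinct samples, so the second way would usually be the cheaper one. We therefore build the tail from \emph{staircases}. These are sets of $O(k)$ points whose labels are an additive function of the two coordinates of $w$, but on which every stump has correlation $O(1/k^2)$ with the labels under a suitable weighting. Correcting a staircase is thus possible, but costs norm $\Omega(k^2)$. The tail has one staircase for each power of two, and a sample of size $m$ contains all of the one with $k\approx m^{2/3}$. Correcting it costs $m^{4/3}$, which is far more than memorizing. Since AdaBoost is within a constant factor of the cheapest solution, it must choose $b<0$.

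For trees of depth $q$, we take products of $q$ staircases and let $h_0$ be a random function of $q$ coordinates. A path in a tree is then too short to combine information about the two.

Halfspaces can isolate any point at constant cost, so staircases are of no use against them. Here we use the other half of the idea of \citet{HLR23}, the adversarial weak learner. All bulk labels are $+1$. The weak learner reads the bulk samples from its input. It then prepares a random halfspace with advantage $m^{-0.9}$ at each of them and advantage $-m^{-0.9}$ at almost every other bulk point. The tail has alternating labels on a line, as in an example of \citet{Tel13}, and limits the margin to $O(m^{-0.95})$. An advantage of $m^{-0.9}$ is therefore more than the bulk samples need. Their weights become negligible, and the weak learner can keep using the random halfspace while staying almost optimal. The negative advantage then accumulates on the unsampled points.

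\section{AdaBoost Overfits Without Label Noise}\label{sec:main}
Theorem~\ref{thm:trees} and the ``only if'' direction of Theorem~\ref{thm:threshold} both follow from the next statement. In it, $p_j$ is the probability of the $j$'th block of the tail.

\begin{theorem}\label{thm:formal}
Let $q\ge1$, let $0<\eps<1/2$, and let $p_1,p_2,\ldots\ge0$ sum to $\eps$. Put $j(m)=\lceil\frac{2}{3q}\log_2m\rceil$. There is a noiseless problem on $\R^{3q}$, well-specified for $\Hyp_q$, with the following property. For every $0<\kappa\le1$ there are $C$ and $m_0$, depending only on $q,\eps,\kappa$, such that if $m\ge m_0$ and $p:=p_{j(m)}\ge m^{-1/4}$, then with probability at least $1-m^{-2}$:
\begin{enumerate}
\item Some voting classifier has margin at least $1/(3m)$.
\item Every voting classifier with margin larger than $m^{-4/3}$ has error at least $1/2-2\eps$.
\item AdaBoost with any $\kappa$-accurate weak learner has $\err(f_T)\ge1/2-2\eps$ for all $T\ge Cm^2\ln(1/p)$.
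\end{enumerate}
\end{theorem}

To obtain Theorem~\ref{thm:trees}, halve $\eps$ and take $p_j=\eps/(j(j+1))$, so that $\ln(1/p)=O(\ln\ln m)$.

We now state the five lemmas. The first collects standard facts about AdaBoost; see for instance \citet{SF12}. Throughout, we write
\[
L_T=-\ln R(f_T),\qquad A_T=\sum_{t\le T}\alpha_t\ \ge\ \|f_T\|.
\]

\begin{lemma}\label{lem:ada}
Suppose that $0\le\gamma_t<1$ for all $t\le T$. Then:
\begin{enumerate}
\item[(a)] $e^{-\alpha_ts}=(1-\gamma_ts)\cosh\alpha_t$ for $s\in\{-1,1\}$, and $L_t-L_{t-1}=\ln\cosh\alpha_t\ge\gamma_t^2/2$.
\item[(b)] $\alpha_t\le L_t-L_{t-1}+\gamma_t$, and $A_T\le L_T+\sqrt{2TL_T}$.
\item[(c)] If $\gamma_t\ge\rho>0$ for all $t\le T$, then $L_T\ge\rho^2T/2$ and $A_T\le2L_T/\rho$.
\item[(d)] For every $a$, at most an $e^{a-L_T}$ fraction of the samples have $c(x_i)f_T(x_i)\le a$. Every sample has $c(x_i)f_T(x_i)\ge L_T-\ln m$.
\end{enumerate}
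\end{lemma}

The second lemma provides the function that plays the role of $h_0$. Let $[K]=\{1,\dots,K\}$. Given $\chi\colon[K]^q\to\{-1,1\}$, call a probability distribution $\pi$ on $[K]^q$ \emph{balanced} if $\sum_z\pi(z)\chi(z)\varphi(z)=0$ for every function $\varphi$ that depends on at most $q-1$ coordinates. Taking $\varphi=1$ shows that $\pi$ gives mass $1/2$ to each value of $\chi$.

\begin{lemma}\label{lem:chi}
For every $q\ge1$ and $0<\eps<1/2$, there are $K$ and $\chi\colon[K]^q\to\{-1,1\}$ such that every subset of $[K]^q$ with more than $(1/2+\eps)K^q$ elements supports a balanced distribution.
\end{lemma}

The third lemma gives the staircases.

\begin{lemma}\label{lem:stairs}
For every $k\ge1$, there is a set $P\subseteq[2k]^2$ with $|P|\le4k$, a labeling $y\colon P\to\{-1,1\}$, and a distribution $Q$ on $P$ giving each point mass at most $1/(2k)$, such that:
\begin{enumerate}
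\item[(a)] There are functions $F,G$ with $y(u,v)=F(u)+G(v)$ for all $(u,v)\in P$.
\item[(b)] $\E_Q[y]=0$, and $|\E_Q[y\varphi]|\le1/(2k^2)$ whenever $\varphi$ is the indicator that one coordinate lies in a half-line.
\end{enumerate}
\end{lemma}

The fourth lemma is a margin bound for stumps, used for Theorem~\ref{thm:threshold}.

\begin{lemma}\label{lem:margin}
For every $d$ and $0<\eta<1$ there is $\beta>0$ such that, for every noiseless problem on $\R^d$ and all large $m$, the following holds with probability at least $1-e^{-\eta^2m}$. Every $f\in\spn(\Hyp_1)$ with $\|f\|<\beta m$ satisfies
\[
\err(f)\le\tfrac1m\big|\{i:c(x_i)f(x_i)\le1/2\}\big|+3\eta .
\]
\end{lemma}

The last lemma supplies the negative advantage for Theorem~\ref{thm:halfspaces}. Halfspaces may be open or closed, and include the two constant functions.

\begin{lemma}\label{lem:random}
Let $u_1,\dots,u_n$ be i.i.d.\ uniform in $[0,1]^3$ with $n\le m$, and let $\theta=m^{-0.9}$. With probability $1-o(1)$ as $m\to\infty$, uniformly in $n$, there is a distribution $\mu$ over halfspaces of $\R^3$ and a set $V\subseteq[0,1]^3$ of volume at least $1-48m^{-1/8}$ such that
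\[
\E_{g\sim\mu}[g(u_i)]\ge\theta\ \text{ for all } i,\qquad \E_{g\sim\mu}[g(u)]\le-\theta\ \text{ for all } u\in V .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Take $K$ and $\chi$ from Lemma~\ref{lem:chi}. We write a point of $\R^{3q}$ as $(z,w)$, with $z\in\R^q$ and $w=(w_1,\dots,w_q)\in(\R^2)^q$. Summing one product of interval indicators for each element of $[K]^q$ gives a function $h_0\in\spn(\Hyp_q)$ with $\|h_0\|\le K^q$ and $h_0(z,w)=\chi(z)$ for $z\in[K]^q$.

\paragraph{The Distribution.}
The \emph{bulk} is $[K]^q\times[0,1]^{2q}$, and there $c(z,w)=\chi(z)$. For $j\ge1$, let $(P_j,y_j,Q_j)$ be the staircase of Lemma~\ref{lem:stairs} with $k=2^j$, translated by $2k$ in both coordinates. Its coordinates lie in $I_j=(2^{j+1},2^{j+2}]$. These intervals are disjoint from each other and from $[0,1]$. For $w\in P_j^q$, put $Y_j(w)=\prod_{i=1}^qy_j(w_i)$. The $j$'th block is
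\[
B_j=\{(z,w)\in[K]^q\times P_j^q:\ \chi(z)=-Y_j(w)\},
\]
and there $c(z,w)=Y_j(w)$. Thus $c=h_0$ on the bulk and $c=-h_0$ on every block. The distribution $\Dist$ is uniform on the bulk with probability $1-\eps$, and uniform on $B_j$ with probability $p_j$.

\paragraph{The Problem is Well-Specified.}
Extend the two functions that Lemma~\ref{lem:stairs}(a) gives for $P_j$ to step functions $F_j,G_j$ that vanish outside $I_j$. Let $\psi_j(u,v)=F_j(u)+G_j(v)$ and $\Psi_j(w)=\prod_i\psi_j(w_i)$. Then $\Psi_j\in\spn(\Hyp_q)$. It equals $c$ on $B_j$, and it vanishes on the bulk and on the other blocks. For $f=\lambda(h_0+2\sum_{j\le J}\Psi_j)$, we therefore have $cf=\lambda$ on the bulk and on $B_1,\dots,B_J$, and $cf=-\lambda$ on the remaining blocks. Hence $\E[e^{-cf}]\le e^{-\lambda}+e^{\lambda}\sum_{j>J}p_j$. Letting first $J$ and then $\lambda$ tend to infinity proves the claim.

\paragraph{The Training Set.}
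From now on, let $j=j(m)$ and $k=2^j$. Then
\[
k^{-2q}\le m^{-4/3},\qquad |B_j|\le(4Kk)^q\le(8K)^qm^{2/3}.
\]
Each point of $B_j$ is sampled $mp/|B_j|\ge m^{1/12}/(8K)^q$ times in expectation. By a Chernoff bound and a union bound, for large $m$ we have with probability at least $1-m^{-2}$ that
\begin{equation}\label{eq:event}
\text{every point of $B_j$ makes up at least a $p/(2|B_j|)$ fraction of $S$.}
\end{equation}
Almost surely, the last coordinates of the bulk samples are distinct and lie in $(0,1)$. We fix a training set with these properties. The rest of the proof is deterministic.

\paragraph{Establishing Item 1.}
For each bulk sample $x_i$, let $s_i$ be the indicator that the last coordinate lies in a short interval containing that of $x_i$ and of no other sample. The function $-h_0+2\sum_ic(x_i)s_i$, with the sum over the bulk samples, equals $c$ on all of $S$. It is a combination of trees with total weight at most $K^q+2m\le3m$. Normalizing it proves Item~1.

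By averaging, under every distribution on $S$ some tree has edge at least $1/(3m)$. In particular,
\begin{equation}\label{eq:edge}
\gamma_t\ge\kappa/(3m)\qquad\text{in every round of AdaBoost.}
\end{equation}

\paragraph{The Weight on $h_0$.}
A tree in $\Hyp_q$ is a signed sum of at most $2^q$ leaf indicators, and each leaf indicator is a product of at most $q$ tests. For a balanced $\pi$ and $f\in\spn(\Hyp_q)$, define
\[
b_\pi(f)=\sum_{z\in[K]^q}\pi(z)\chi(z)f(z,w).
\]
This does not depend on $w$. Indeed, a leaf that tests a coordinate of $w$ tests at most $q-1$ coordinates of $z$, so it contributes $0$ for every $w$. The other leaves do not involve $w$.

Let $Q=Q_j^{\otimes q}$, and put $Q_\pi(z,w)=2\pi(z)Q(w)$ for $(z,w)\in B_j$. This is a probability distribution on $B_j$, because $\pi$ gives mass $1/2$ to each value of $\chi$. On $[K]^q\times P_j^q$, the difference $Y_j(w)-\chi(z)$ equals $2c(z,w)$ inside $B_j$ and $0$ outside. Therefore
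\[
\E_{Q_\pi}[cf]=\sum_{z,w}\pi(z)Q(w)\big(Y_j(w)-\chi(z)\big)f(z,w)=\E_{\pi\otimes Q}[Y_jf]-b_\pi(f).
\]
Consider the contribution of one leaf to $\E_{\pi\otimes Q}[Y_jf]$. Under $\pi\otimes Q$, the variables $z,w_1,\dots,w_q$ are independent. If the leaf does not test some $w_i$, then it contributes $0$, as $\E_{Q_j}[y_j]=0$. Otherwise it makes exactly one test on each $w_i$ and none on $z$. By Lemma~\ref{lem:stairs}(b), it then contributes at most $(2k^2)^{-q}$ in absolute value. A whole tree thus contributes at most $k^{-2q}\le m^{-4/3}$, and we get
\begin{equation}\label{eq:key}
\E_{Q_\pi}[cf]\ \le\ m^{-4/3}\|f\|-b_\pi(f).
\end{equation}

Now let $f$ be a voting classifier as in Item~2, or $f=f_T$ as in Item~3. If AdaBoost halts with edge $1$, its output is covered by Item~2, so we may assume that it does not. We distinguish two cases.

\paragraph{Case 1: $b_\pi(f)\ge0$ for some balanced $\pi$.}
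We show that this cannot happen. By \eqref{eq:event}, all of $B_j$ is in $S$. For a voting classifier, \eqref{eq:key} then bounds the margin by $m^{-4/3}$, contrary to the assumption of Item~2.

For $f=f_T$, note that $Q_\pi$ gives each point mass at most $2(2k)^{-q}$. By \eqref{eq:event}, this is at most $M:=4(2K)^q/p$ times the fraction of $S$ at that point. Jensen's inequality gives
\[
\E_{Q_\pi}[cf_T]\ \ge\ -\ln\E_{Q_\pi}[e^{-cf_T}]\ \ge\ -\ln(MR(f_T))\ =\ L_T-\ln M .
\]
By \eqref{eq:edge} and Lemma~\ref{lem:ada}(c), we have $\|f_T\|\le6mL_T/\kappa$. So for $m\ge(12/\kappa)^3$, the right-hand side of \eqref{eq:key} is at most $L_T/2$, and hence $L_T\le2\ln M$. But Lemma~\ref{lem:ada}(c) also gives
\[
L_T\ \ge\ \frac{\kappa^2T}{18m^2}\ \ge\ \frac{C\kappa^2}{18}\ln(1/p).
\]
Since $p<1/2$, this exceeds $2\ln M$ when $C$ is large enough in terms of $K,q,\kappa$. This is a contradiction.

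\paragraph{Case 2: $b_\pi(f)<0$ for every balanced $\pi$.}
Fix $w\in[0,1]^{2q}$. The set $\{z:\chi(z)f(z,w)\ge0\}$ supports no balanced distribution, since such a $\pi$ would have $b_\pi(f)\ge0$. By Lemma~\ref{lem:chi}, this set has at most $(1/2+\eps)K^q$ elements. Thus $cf<0$ on at least a $1/2-\eps$ fraction of the bulk, and
\[
\err(f)\ge(1-\eps)(1/2-\eps)\ge1/2-2\eps .
\]
This proves Items~2 and~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We treat the two directions in turn.

\paragraph{More than $O(m^2)$ Rounds.}
Suppose that $T_m/m^2$ is unbounded, and take $q=1$ and $\eps=1/8$. Choose $m_1<m_2<\cdots$ such that $j(m_i)$ is strictly increasing, $T_{m_i}\ge i^2m_i^2$, and $m_i^{-1/4}\le\eps2^{-i}$. Set $p_{j(m_i)}=\eps2^{-i}$, and set all other $p_j$ to zero. For large $i$ we have $i^2\ge C\ln(2^i/\eps)$. By Theorem~\ref{thm:formal}, the error at sample size $m_i$ is then at least $1/4$ with probability at least $1-m_i^{-2}$. For $d>3$, we add constant coordinates.

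\paragraph{At Most $O(m^2)$ Rounds.}
Consider a well-specified problem, and let the training sets be the prefixes of one infinite i.i.d.\ sequence. By the Borel--Cantelli lemma, for each $\eta$, the conclusion of Lemma~\ref{lem:margin} almost surely holds for all large $m$. If AdaBoost halts with edge $1$, that lemma bounds its error by $3\eta$, so we consider only the other runs.

We first show that $L_{T_m}\to\infty$ almost surely, by a convexity argument of the kind used by \citet{MRS13}. Fix $\Lambda>0$ and choose $g\in\spn(\Hyp_1)$ with $\E[e^{-cg}]<e^{-\Lambda-1}$. Almost surely, $R(g)\le e^{-\Lambda-1}$ for all large $m$. Suppose that $L_T\le\Lambda$. Then for every $t\le T$, Jensen's inequality gives
\[
1\le\ln\frac{R(f_{t-1})}{R(g)}=-\ln\E_{D_t}\big[e^{-c(g-f_{t-1})}\big]\le\E_{D_t}[c(g-f_{t-1})]\le(\|g\|+A_{t-1})\frac{\gamma_t}{\kappa}.
\]
With Lemma~\ref{lem:ada}(a) and~(b), this yields
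\[
\Lambda\ \ge\ \sum_{t\le T}\frac{\gamma_t^2}{2}\ \ge\ \sum_{t\le T}\frac{\kappa^2}{2(\|g\|+\Lambda+\sqrt{2t\Lambda})^2}.
\]
The series diverges, so $T$ is bounded independently of $m$. As $T_m\to\infty$, we get $L_{T_m}>\Lambda$ for all large $m$.

Now let $L=L_{T_m}$ and $f=f_{T_m}/L$. By Lemma~\ref{lem:ada}(b), we have $\|f\|\le1+\sqrt{2T_m/L}=o(m)$. By Lemma~\ref{lem:ada}(d), at most an $e^{-L/2}=o(1)$ fraction of the samples have $cf\le1/2$. Lemma~\ref{lem:margin} gives $\err(f_{T_m})\le3\eta+o(1)$, and $\eta$ was arbitrary.
\end{proof}

\begin{remark}\label{rem:atoms}
For stumps, the repeated coordinate values in our tail are necessary. Suppose that a well-specified problem has a coordinate with no atoms. Then each sample can be isolated by an interval indicator $s_i$. For any $g$, the function $f=g+\sum_ic(x_i)e^{-c(x_i)g(x_i)}s_i$ satisfies $cf\ge1$ on $S$ and $\|f\|\le\|g\|+mR(g)$. Since $\E[e^{-cg}]$ can be made arbitrarily small, all edges are $\omega(1/m)$, and Lemma~\ref{lem:ada}(c) gives $A_T/L_T=o(m)$. The proof above then shows consistency for every $T_m\to\infty$.
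\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:halfspaces}]
We assume throughout that $\eps<1$ and that $m$ is large.

\paragraph{The Distribution.}
Write $\R^5=\R\times\R^3\times\R$. The \emph{bulk} has probability $1-\eps/2$. It consists of the points $(0,u,0)$ with $u$ uniform in $[0,1]^3$, all labeled $+1$. We identify such a point with $u$. The \emph{tail} has probability $\eps/2$. It consists of the points $z_i=(1,0,i)$ for $i\ge1$, with labels $(-1)^i$ and probabilities proportional to $i^{-1.01}$.

On the tail, every halfspace is a threshold function of $i$, of either orientation and possibly constant. Conversely, the first coordinate lets us choose the offsets on the two parts independently. So any threshold on the tail and any halfspace on the bulk are realized together by one halfspace of $\R^5$.

Let $k=2\lceil m^{0.95}\rceil$. Each of $z_1,\dots,z_k$ is sampled $\Omega(m^{0.04})$ times in expectation, so all of them are in $S$ with probability $1-o(1)$. With probability $1-o(1)$, Lemma~\ref{lem:random} also provides $\mu$ and $V$ for the bulk samples. We fix a training set with both properties. On all other training sets, the weak learner is exact.

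\paragraph{The Weak Learner.}
Let $\tau=m^{-3}$. Given $D_t$, let $\beta_t$ be the weight of the bulk samples. Let $e_t$ be the maximum of $\sum_iD_t(i)c(x_i)h(x_i)$ over thresholds $h$, where the sum is over the tail samples. The best edge is $e_t+\beta_t$. On the tail, the weak learner always uses a threshold attaining $e_t$. On the bulk, it acts as follows.
\begin{itemize}
\item If $\beta_t>\tau$, it uses the constant $+1$. We call the round \emph{honest}.
\item If $\beta_t\le\tau$, it uses a fresh draw from $\mu$. We call the round \emph{adversarial}.
\end{itemize}
The labels of the tail samples change sign fewer than $m$ times, so they are a sum of at most $m$ thresholds. Hence $e_t\ge(1-\beta_t)/m$. In an honest round, the edge is optimal and at least $1/m$. In an adversarial round, we have $|\gamma_t-e_t|\le\tau$, and both $e_t$ and $\gamma_t$ are at least $1/(2m)$. The ratio to the best edge is then at least $(e_t-\tau)/(e_t+\tau)\ge1-1/m$, as required. No edge equals $1$, as $z_1,z_2,z_3$ are in $S$.

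Let $T\ge48m^2\ln m$ and $L=L_T$. By Lemma~\ref{lem:ada}(c), we have $L\ge6\ln m$. By Lemma~\ref{lem:ada}(d), all samples have $cf_T\ge L/2$, so there are no training errors. Every threshold $h$ has $\sum_{i\le k}(-1)^ih(z_i)\le2$. Summing $cf_T$ over $z_1,\dots,z_k$ thus gives $kL/2\le2A_T$, and so
\begin{equation}\label{eq:total}
A_T\ge m^{0.95}L/2 .
\end{equation}

\paragraph{The Adversarial Rounds.}
On the bulk, write $f_t=U_t+g_t$. Here $U_t$ is the sum of $\alpha_s$ over the honest rounds $s\le t$, and $g_t$ is the sum of $\alpha_sh_s$ over the adversarial rounds $s\le t$. Let $E_t$ be the sum of $e_s$ over the adversarial rounds $s\le t$.

Let $u$ be a bulk sample and $\sigma=1$, or let $u\in V$ and $\sigma=-1$. Define
\[
M_t=\prod_{\substack{s\le t\\ s\text{ adversarial}}}\big(1-\sigma\gamma_sh_s(u)\big)\,e^{\theta e_s/2}.
\]
The type of round $s$ and the value $e_s$ are determined by the earlier rounds. Given those rounds, an adversarial round satisfies
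\[
\E[1-\sigma\gamma_sh_s(u)]\le1-\theta e_s+\tau\le1-\theta e_s/2\le e^{-\theta e_s/2}.
\]
So $M_t$ is a non-negative supermartingale with $M_0=1$. By Ville's maximal inequality, $\sup_tM_t\le m^2$ with probability at least $1-m^{-2}$. Lemma~\ref{lem:ada}(a) gives $\ln M_t\ge-\sigma g_t(u)-L_t+\theta E_t/2$. With that probability, we therefore have
\begin{equation}\label{eq:drift}
\sigma g_t(u)\ \ge\ \theta E_t/2-L_t-2\ln m\qquad\text{for all }t\ge0 .
\end{equation}
We apply a union bound to the samples, and Markov's inequality to the volume of the points of $V$ where \eqref{eq:drift} fails. With probability at least $1-2/m$, it holds at all bulk samples and on a set $V'\subseteq V$ of volume $1-o(1)$. This event does not depend on $T$, and we assume that it occurs.

\paragraph{The Honest Rounds.}
We claim that $U_T\le3L$. This is clear if no round is honest. Otherwise, let $t\le T$ be the last honest round. Some bulk sample $x_i$ has $D_t(i)>\tau/m$, which means that $f_{t-1}(x_i)<L_{t-1}+3\ln m$. By \eqref{eq:drift}, we get $U_{t-1}<2L_{t-1}+5\ln m$. Adding $\alpha_t\le L_t-L_{t-1}+1$ gives
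\[
U_T=U_t\le2L+5\ln m+1\le3L .
\]

\paragraph{Combining the Bounds.}
In adversarial rounds we have $\gamma_s\le2e_s$, so Lemma~\ref{lem:ada}(b) gives $A_T-U_T\le L+2E_T$. With \eqref{eq:total}, this implies $E_T\ge(m^{0.95}/4-2)L$. For every $u\in V'$, \eqref{eq:drift} now gives
\[
f_T(u)\ \le\ 3L+L+2\ln m-\theta E_T/2\ \le\ (6-m^{0.05}/8)L\ <\ 0 .
\]
Thus $\err(f_T)\ge(1-\eps/2)(1-o(1))\ge1-\eps$.
\end{proof}

\section{Proof of Lemmas}\label{sec:lemmas}
We start with the three lemmas that contain the constructions, and end with the two routine ones.

Lemma~\ref{lem:stairs} certifies that a vote needs large weights by exhibiting a distribution under which all correlations are small. This method is standard in the study of threshold circuits \citep{HMPST93}.

\begin{proof}[Proof of Lemma~\ref{lem:stairs}]
Define a bijection $\sigma\colon\{0,\dots,2k-1\}\to[2k]$ by $\sigma(i)=2i+1$ for $i<k$ and $\sigma(i)=2(i-k)+2$ for $i\ge k$. For each $u=1,\dots,2k-1$, the set $P$ contains $(u,\sigma(u))$ with label $+1$ and $(u,\sigma(u-1))$ with label $-1$. Part~(a) holds with $F(u)=1-2u$ and $G(\sigma(i))=2i$.

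Let $a_u=\min(u,2k-u)$ for $0\le u\le2k$, so that $\sum_ua_u=k^2$. Let $Q$ give mass $a_u/(2k^2)\le1/(2k)$ to each of the two points with first coordinate $u$. Consider the signed measure $yQ$. Its marginal on the first coordinate is zero. Its marginal on the second coordinate gives $\sigma(i)$ the mass $(a_i-a_{i+1})/(2k^2)$, where we use $a_0=a_{2k}=0$. The numerator is $-1$ for $i<k$ and $+1$ for $i\ge k$. So the mass of $v\in[2k]$ is $(-1)^v/(2k^2)$. These masses alternate in sign, and their sum over any half-line is at most $1/(2k^2)$ in absolute value. This proves~(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
Let $K\ge q$ and $N=K^q$. Let $\Phi$ be the span of the functions on $[K]^q$ that depend on at most $q-1$ coordinates. Its dimension is at most $qN/K$, which also bounds the VC-dimension of the sets $\{\varphi>0\}$ for $\varphi\in\Phi$. By the Sauer--Shelah lemma, there are at most $(eK/q)^{qN/K}$ such sets. View each of them as a sign pattern. By Hoeffding's inequality, a uniformly random $\chi$ agrees with a fixed pattern on more than $(1/2+\eps)N$ points with probability at most $e^{-2\eps^2N}$. Choose $K$ with $(q/K)\ln(eK/q)<2\eps^2$. Then some $\chi$ agrees with every pattern on at most $(1/2+\eps)N$ points.

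Let $A\subseteq[K]^q$ have more elements than that. Each $z\in A$ defines a linear functional $\varphi\mapsto\chi(z)\varphi(z)$ on $\Phi$. If their convex hull did not contain zero, then strict separation would give $\varphi\in\Phi$ with $\chi\varphi>0$ on all of $A$, contrary to the choice of $\chi$. So some convex combination of the functionals is zero. Its coefficients form a balanced distribution supported on $A$.
\end{proof}

For Lemma~\ref{lem:random}, we put a narrow bump on each sample. We then write the sum of the bumps as a mixture of halfspaces, using the Fourier argument of \citet{Bar93}.

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $b=m^{-3/8}$ and $F(u)=\sum_{i=1}^n\exp(-|u-u_i|^2/(2b^2))$. Each term has integral $(2\pi)^{3/2}b^3\le16m^{-9/8}$ over $\R^3$. By Markov's inequality, $V=\{u\in[0,1]^3:F(u)\le1/3\}$ has volume at least $1-48m^{-1/8}$. The function $3F-2$ is at least $1$ at every $u_i$ and at most $-1$ on $V$. It therefore suffices to write $3F-2$ on $[0,1]^3$ as an integral of halfspaces against a signed measure of total variation at most $m^{0.9}$. Absorbing the signs into the halfspaces and normalizing then gives $\mu$.

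Let $\xi$ be a standard Gaussian vector in $\R^3$, and put
\[
r_\xi(t)=\sum_i\cos\big(t-\langle\xi,u_i\rangle/b\big),\qquad Z_\xi=\Big|\sum_i\exp\big(\sqrt{-1}\,\langle\xi,u_i\rangle/b\big)\Big| .
\]
Since $\E\cos\langle\xi,x\rangle=e^{-|x|^2/2}$, we have $F(u)=\E_\xi[r_\xi(\langle\xi,u\rangle/b)]$ and $\E_\xi[Z_\xi^2]=\sum_iF(u_i)$. Both $|r_\xi|$ and $|r_\xi'|$ are bounded by $Z_\xi$. For $u\in[0,1]^3$, the argument $t=\langle\xi,u\rangle/b$ satisfies $|t|\le\ell:=2|\xi|/b$, and hence
\[
r_\xi(t)=\frac{r_\xi(\ell)+r_\xi(-\ell)}2+\frac12\int_{-\ell}^{\ell}r_\xi'(s)\sign(t-s)\,ds .
\]
As a function of $u$, this is an integral of halfspaces with total variation at most $Z_\xi(1+\ell)$. We average over $\xi$ and apply Cauchy--Schwarz. The resulting representation of $3F-2$ has total variation at most
\[
2+3\Big(1+\frac{2\sqrt3}{b}\Big)\Big(\sum_iF(u_i)\Big)^{1/2}.
\]
Over the choice of the points, $\E[\sum_iF(u_i)]\le m+16m^2m^{-9/8}\le17m$. So the sum is at most $m^{1.02}$ with probability at least $1-17m^{-0.02}$. The total variation is then $O(m^{0.375+0.51})$, which is below $m^{0.9}$ for large $m$.
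\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ada}]
We have $\gamma_t=\tanh\alpha_t$, and $e^{-\alpha s}=\cosh\alpha-s\sinh\alpha$ for $s\in\{-1,1\}$. This gives the first identity in~(a). It follows that
\[
R(f_t)/R(f_{t-1})=\E_{D_t}[e^{-\alpha_tch_t}]=(1-\gamma_t^2)\cosh\alpha_t=1/\cosh\alpha_t .
\]
Moreover, $\ln\cosh\alpha_t=-\frac12\ln(1-\gamma_t^2)\ge\gamma_t^2/2$, which completes~(a).

Taking $s=-1$ gives $\alpha_t=\ln\cosh\alpha_t+\ln(1+\gamma_t)$, and hence the first bound in~(b). The second follows from $\sum_t\gamma_t\le(T\sum_t\gamma_t^2)^{1/2}\le\sqrt{2TL_T}$.

The first bound in~(c) is immediate from~(a). For the second, the function $2\ln\cosh\alpha-\alpha\tanh\alpha$ vanishes at $0$, and its derivative $(\sinh\alpha\cosh\alpha-\alpha)/\cosh^2\alpha$ is non-negative for $\alpha\ge0$. Thus $\rho\alpha_t\le\gamma_t\alpha_t\le2\ln\cosh\alpha_t$, and we sum over $t$.

Part~(d) is Markov's inequality for the average $R(f_T)=e^{-L_T}$.
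\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
We use the following bracketing bound \citep[Theorem~2.7.5]{VW96}. There is a universal constant $C_0$ such that, for every probability measure on $\R$ and every $0<\delta<1$, there are at most $e^{C_0/\delta}$ pairs of functions $\ell\le u$ with $\E[u-\ell]\le\delta$, such that every non-decreasing function $\R\to[0,1]$ lies between the two members of some pair.

Let $\beta=\eta^3/(8C_0d^2)$ and $B=\beta m$. If $\|f\|<B$, then $f$ is a sum, over the $d$ coordinates, of a difference of two non-decreasing functions of that coordinate with values in $[-B,B]$. We rescale each of these $2d$ functions to $[0,1]$ and apply the bound with $\delta=\eta/(4dB)$. Combining the brackets gives a fixed family of at most $\exp(8C_0d^2B/\eta)=e^{\eta^2m}$ pairs $(\ell,u)$ with $\E_\Dist[u-\ell]\le\eta$, such that every such $f$ satisfies $\ell\le cf\le u$ for one of them.

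By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\eta^2m}$, all pairs satisfy $\Pr_\Dist[u\le1/2]\le\Pr_S[u\le1/2]+\eta$. For the pair that belongs to $f$, we then have
\[
\Pr_\Dist[cf\le0]\le\Pr_\Dist[u\le1/2]+\Pr_\Dist[u-\ell>1/2]\le\Pr_S[cf\le1/2]+3\eta .\qedhere
\]
\end{proof}

\section{Conclusion}
We have shown that AdaBoost needs early stopping even when all labels are correct and the problem is well-specified. A small part of the distribution that is expensive to fit can make it cheaper to memorize the rest than to learn it. Any algorithm that approximately maximizes the margin then memorizes. For stumps, $O(m^2)$ rounds is exactly the safe range.

Two questions remain. Theorem~\ref{thm:halfspaces} uses a weak learner that is slightly suboptimal, and we do not know whether AdaBoost with an exact halfspace learner can overfit on noiseless data. Also, our distributions have atoms. Remark~\ref{rem:atoms} shows that for stumps every coordinate must have some, and it would be interesting to know which regularity conditions rule out noiseless overfitting for a general hypothesis set.

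\begin{thebibliography}{99}
\bibitem[Alon et~al.(2023)]{AGHM23} N.~Alon, A.~Gonen, E.~Hazan, and S.~Moran. Boosting simple learners. \emph{TheoretiCS}, 2, 2023.
\bibitem[Barron(1993)]{Bar93} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39(3), 1993.
\bibitem[Bartlett and Traskin(2007)]{BT07} P.~L. Bartlett and M.~Traskin. AdaBoost is consistent. \emph{JMLR}, 8:2347--2368, 2007.
\bibitem[Breiman(1999)]{Bre99} L.~Breiman. Prediction games and arcing algorithms. \emph{Neural Computation}, 11(7), 1999.
\bibitem[da~Cunha et~al.(2026)]{CLZ26} A.~da~Cunha, K.~G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.
\bibitem[Devroye et~al.(1996)]{DGL96} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
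\bibitem[Freund and Schapire(1997)]{FS97} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{JCSS}, 55(1), 1997.
\bibitem[Gr{\o}nlund et~al.(2019)]{GKLMN19} A.~Gr{\o}nlund, L.~Kamma, K.~G. Larsen, A.~Mathiasen, and J.~Nelson. Margin-based generalization lower bounds for boosted classifiers. In \emph{NeurIPS}, 2019.
\bibitem[Grove and Schuurmans(1998)]{GS98} A.~J. Grove and D.~Schuurmans. Boosting in the limit: Maximizing the margin of learned ensembles. In \emph{AAAI}, 1998.
\bibitem[Hajnal et~al.(1993)]{HMPST93} A.~Hajnal, W.~Maass, P.~Pudl\'ak, M.~Szegedy, and G.~Tur\'an. Threshold circuits of bounded depth. \emph{JCSS}, 46(2), 1993.
\bibitem[H{\o}gsgaard(2026)]{Hog26} M.~M. H{\o}gsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
\bibitem[H{\o}gsgaard et~al.(2023)]{HLR23} M.~M. H{\o}gsgaard, K.~G. Larsen, and M.~Ritzert. AdaBoost is not an optimal weak to strong learner. In \emph{ICML}, 2023. arXiv:2301.11571.
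\bibitem[Jiang(2002)]{Jia02} W.~Jiang. On weak base hypotheses and their implications for boosting regression and classification. \emph{Annals of Statistics}, 30(1), 2002.
\bibitem[Liang and Sur(2022)]{LS22} T.~Liang and P.~Sur. A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. \emph{Annals of Statistics}, 50(3), 2022.
\bibitem[Long and Servedio(2010)]{LS10} P.~M. Long and R.~A. Servedio. Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 78(3), 2010.
\bibitem[Lugosi and Vayatis(2004)]{LV04} G.~Lugosi and N.~Vayatis. On the Bayes-risk consistency of regularized boosting methods. \emph{Annals of Statistics}, 32(1), 2004.
\bibitem[Mukherjee et~al.(2013)]{MRS13} I.~Mukherjee, C.~Rudin, and R.~E. Schapire. The rate of convergence of AdaBoost. \emph{JMLR}, 14:2315--2347, 2013.
\bibitem[R\"atsch and Warmuth(2005)]{RW05} G.~R\"atsch and M.~K. Warmuth. Efficient margin maximizing with boosting. \emph{JMLR}, 6, 2005.
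\bibitem[Schapire and Freund(2012)]{SF12} R.~E. Schapire and Y.~Freund. \emph{Boosting: Foundations and Algorithms}. MIT Press, 2012.
\bibitem[Schapire et~al.(1998)]{SFBL98} R.~E. Schapire, Y.~Freund, P.~Bartlett, and W.~S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26(5), 1998.
\bibitem[Stojanovic et~al.(2022)]{SDY22} S.~Stojanovic, K.~Donhauser, and F.~Yang. Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783, 2022.
\bibitem[Telgarsky(2013)]{Tel13} M.~Telgarsky. Boosting with the logistic loss is consistent. In \emph{COLT}, 2013.
\bibitem[van~der Vaart and Wellner(1996)]{VW96} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Zhang and Yu(2005)]{ZY05} T.~Zhang and B.~Yu. Boosting with early stopping: Convergence and consistency. \emph{Annals of Statistics}, 33(4), 2005.
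\end{thebibliography}

\end{document}
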